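\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\xx}{\mathcal{X}}
\newcommand{\bb}{\mathcal{B}}
\newcommand{\hh}{\mathcal{H}}
\newcommand{\kk}{\mathcal{K}}
\newcommand{\nn}{\mathcal{N}}
\newcommand{\ww}{\mathcal{W}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\PT}{\mathsf{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\D}{\,{\rm d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{ex}[thm]{Example}
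\newtheorem{rmk}[thm]{Remark}

\begin{document}

\title{\bf Characterizing shallow neural networks \\ by random splittings of the input}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which functions of $d$ independent discrete features are close, in mean square, to a function of small norm in the reproducing kernel Banach space of one hidden layer ReLU networks. Split the features at random into two groups, and regard the function as a matrix. A network of small norm gives a matrix of approximately low rank. We prove the converse. The approximation error is preserved, no smoothness is assumed, and only a small fraction of the splittings needs to be good. The norm is quasi-polynomial in the rank and in $d$, and the bound is optimal up to the constant in the exponent. Hence, the rank and discrepancy methods for proving lower bounds on shallow networks are complete in this setting. The main tool is a dimension-free inequality for tensors. It describes, with polynomial bounds, the states that pass the quantum product test with small probability, and it gives a polynomial inverse theorem for the swap norm.
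\end{abstract}

\section{Introduction}

One hidden layer networks of unrestricted width form a Banach space, whose norm is the total variation of the measure that selects the neurons \cite{Bach}. Bartolucci, De Vito, Rosasco and Vigogna \cite{BDRV} study it as a reproducing kernel Banach space (RKBS). They prove a representer theorem and, building on \cite{SESS,OWSS,PN}, they express the norm through the Radon transform. The question that motivates this line of work is which functions a network can approximate at a moderate cost.

The Radon formula answers this question only in part. It concerns exact representation on the whole Euclidean space, and it involves a number of derivatives that grows with the dimension. In learning, a function matters only where the data lie, and only up to a small error. For this problem there are sufficient conditions, starting with the Fourier condition of Barron \cite{Barron}, and there are obstructions, which are used to prove lower bounds \cite{HMPST,Nisan,ES,Daniely}. The two kinds of conditions do not match, see the discussion in \cite{VJOB}.

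One of the oldest obstructions is the following. Give some of the input features to one party, and the remaining ones to another. The function becomes a matrix, and a neuron sees only the sum of two numbers, one from each party. For this reason, the matrix of a network of small norm is close to a matrix of low rank. This obstruction looks much too weak to be the only one. It makes no reference to neurons, and each party is allowed an arbitrary computation on its own features.

We show that it is the only one when the features are independent and discrete. If a bounded function is within $\eps$ of rank $r$ for a random splitting, then it is within $\eps+\delta$ of a ReLU network whose norm, on the Boolean cube, is at most $d^{O(\log(r/\delta))}$. Thus, up to quasi-polynomial factors, the RKBS norm needed to approximate a function is determined by the singular values of a matrix, which can be estimated from function values. It also follows that a function with exponentially small correlation with all halfspaces has exponentially small discrepancy under almost every splitting.

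The difficulty is to produce neurons from a hypothesis that does not mention them. We do so by proving an inverse theorem for arbitrary tensors: if the largest singular value across a random splitting is not too small, then a polynomially large part of the tensor differs from one product vector in logarithmically many factors. This question has been studied in quantum information, near the extremal case \cite{HM,SW}, and in additive combinatorics, with exponential losses \cite{BKLM}. Our bounds are polynomial, and they depend neither on the number of factors nor on their dimensions.

Section~\ref{sec:back} introduces the hypothesis space and the rank obstruction. Section~\ref{sec:main} states the characterization, derives its consequences and shows that it is sharp. The tensor inequality is proved in Section~\ref{sec:test}, and the characterization in Section~\ref{sec:proofs}. Earlier work is discussed in Sections~\ref{sec:disc1} and~\ref{sec:disc2}.

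\medskip
\paragraph{\bf Notation.}
Scalar products are linear in the second entry, and $zz^*$ is the operator $u\mapsto\ip{z}{u}z$. A norm without subscript is a Hilbert or an operator norm, and inequalities between operators are in the sense of quadratic forms. We write $[d]=\{1,\dots,d\}$, and $\E_S$ for the average over all subsets $S\subset[d]$. The letters $C,c$ denote positive absolute constants, unless otherwise stated, and they may change from line to line.

\section{Background: the ReLU RKBS on independent features}\label{sec:back}

\subsection{The hypothesis space}
Let $(\xx_1,\nu_1),\dots,(\xx_d,\nu_d)$ be finite probability spaces in which every point has mass at least $\alpha>0$. The input space is $\xx=\xx_1\times\dots\times\xx_d$, with the product measure $\nu$. Expectations and $L^p$ norms refer to $\nu$, and $\|f\|=\|f\|_2$. We use the one-hot encoding, that is, we identify $\xx_i$ with the canonical basis of $\R^{|\xx_i|}$. Then
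\[
\xx\subset\R^D,\qquad D=\sum_i|\xx_i|\le d/\alpha,\qquad |x|=\sqrt d\quad\text{for all }x\in\xx .
\]
The main example is the Boolean cube $\{-1,1\}^d$ with the uniform measure. There $\alpha=1/2$ and the encoding is affine, so the networks below are the usual ones.

Fix $m\ge2$ and let $\sigma_m(t)=\max\{0,t\}^{m-1}/(m-1)!$, so that $\sigma_2$ is the ReLU. As in \cite[Section 4.1]{BDRV}, with the smoothing function $\beta(t)=(1+|t|^m)^{-1}$, we associate with every bounded real measure $\mu$ on $S^{D-1}\times\R$ the network
\[
f_\mu(x)=\int\sigma_m(n\cdot x-t)\,\beta(t)\D\mu(n,t).
\]
The RKBS $\bb_m$ over $\xx$ consists of these functions, with the norm
\[
\|f\|_{\bb_m}=\inf\{\|\mu\|_{\rm TV}: f=f_\mu\text{ on }\xx\}.
\]
Every real function on $\xx$ belongs to $\bb_m$. The question is how large its norm is.

\subsection{Waves}
It is convenient to work with exponentials instead of neurons.

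\begin{dfn}
A \emph{wave} is a function $\omega(x)=\prod_i\omega_i(x_i)$, where $\omega_i:\xx_i\to\C$ and $|\omega_i|=1$. For $f:\xx\to\C$ we set
\[
\|f\|_\ww=\inf\Big\{\sum_j|c_j| : f=\sum_jc_j\omega^{(j)},\ \text{each }\omega^{(j)}\text{ a wave}\Big\}.
\]
\end{dfn}

The waves are exactly the functions $e^{i\xi\cdot x}$ with $\xi\in[-\pi,\pi]^D$. They are stable under products and conjugation.

\begin{lem}\label{lem:waves}
There is a constant $C_m$, depending only on $m$, such that, with $\kappa=C_mD^{m+1}$,
\[
\kappa^{-1}\|f\|_{\bb_m}\le\|f\|_\ww\le\kappa\|f\|_{\bb_m}\qquad\text{for all }f:\xx\to\R .
\]
\end{lem}

\begin{proof}
Let $\zeta$ be a smooth function equal to $1$ on $[-\sqrt d,\sqrt d]$ and to $0$ outside $[-2\sqrt d,2\sqrt d]$, whose derivatives of order $0,\dots,m$ are bounded in terms of $m$ only.

The function $u(s)=\zeta(s)\sigma_m(s-t)\beta(t)$ and its derivative are bounded by $C_md^{(m-1)/2}$, uniformly in $t$. Hence
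\[
\|\widehat u\|_{L^1(\R)}\le C\big(\|u\|_{L^2(\R)}+\|u'\|_{L^2(\R)}\big)\le C_md^{m/2}.
\]
By Fourier inversion, the neuron $\sigma_m(n\cdot x-t)\beta(t)=u(n\cdot x)$ has $\ww$-norm at most $C_md^{m/2}$. This gives the second inequality.

For the first one, by taking real parts it is enough to consider $\cos(\xi\cdot x+b)$, with $\xi=|\xi|n$ and $|\xi|\le\pi\sqrt D$. This is $v(n\cdot x)$ for $v(s)=\zeta(s)\cos(|\xi|s+b)$. Since $v(s)=\int\sigma_m(s-t)v^{(m)}(t)\D t$, its norm in $\bb_m$ is at most $\int|v^{(m)}|/\beta\le C_mD^{m/2}d^{(m+1)/2}$.
\end{proof}

We will also use Maurey's sampling argument \cite[Lemma 1]{Barron}. If $g$ is an average of vectors of norm at most $M$ in a Hilbert space, then the mean of $N$ independent samples has expected squared distance at most $M^2/N$ from $g$. For instance, every $g\in\bb_m$ is within $\delta$ of a network with $\lceil(\kappa\|g\|_{\bb_m}/\delta)^2\rceil$ neurons. Thus, our bounds on the norm are also bounds on the width.

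\subsection{Splittings and singular values}
Let $\hh=\hh_1\otimes\dots\otimes\hh_d$ be a tensor product of finite-dimensional complex Hilbert spaces. A \emph{splitting} is a subset $S\subset[d]$. Every $\psi\in\hh$ has a singular value decomposition
\[
\psi=\sum_js_j(\psi,S)\,u_j\otimes v_j,\qquad s_1(\psi,S)\ge s_2(\psi,S)\ge\dots\ge0,
\]
with $(u_j)$ orthonormal in $\bigotimes_{i\in S}\hh_i$ and $(v_j)$ orthonormal in $\bigotimes_{i\notin S}\hh_i$. The distance of $\psi$ from the tensors of rank at most $r$ across $S$ is
\[
e_r(\psi,S)=\Big(\sum_{j>r}s_j(\psi,S)^2\Big)^{1/2}.
\]
For a function on $\xx$ we take $\hh_i=L^2(\nu_i)$. Then $s_j(f,S)$ are the singular values of the integral operator with kernel $f(x_S,x_{S^c})$. The rank obstruction reads as follows.

\begin{prop}\label{prop:easy}
For all $f,g:\xx\to\R$, all splittings $S$ and all $r\ge1$,
\[
e_r(f,S)\le\|f-g\|+\frac{\|g\|_\ww}{\sqrt r}\le\|f-g\|+\frac{\kappa\|g\|_{\bb_m}}{\sqrt r}.
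\]
\end{prop}

\begin{proof}
A wave has norm one and rank one across $S$. The triangle inequality for the trace norm gives $\sum_js_j(g,S)\le\|g\|_\ww$. Therefore $e_r(g,S)^2\le s_r(g,S)\|g\|_\ww\le\|g\|_\ww^2/r$. To conclude, note that $e_r(\cdot,S)$ is $1$-Lipschitz, and apply Lemma~\ref{lem:waves}.
\end{proof}

\section{Spectral characterization of the ReLU norm}\label{sec:main}

\subsection{The characterization}\label{sec:char}
The next theorem is the converse of Proposition~\ref{prop:easy}. We say that a function on $\xx$ has \emph{degree at most $k$} if it is a sum of functions that depend on at most $k$ features each. For $L\ge1$ we set
\[
K(L)=\Big(2+\frac{d}{\alpha L}\Big)^{L}.
\]
Note that $K(L)\ge2^L$, and that $K(tL)\le K(L)^t$ for $t\ge1$.

\begin{thm}\label{thm:main}
Let $f:\xx\to\R$ satisfy $\|f\|_4\le1$. Let $r\ge1$ be an integer, $\eps\ge0$ and $p,\delta\in(0,1]$. Assume that
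\[
e_r(f,S)\le\eps\quad\text{for at least a fraction $p$ of the splittings }S\subset[d],
\]
and set $L=\log\big(3r/(p\delta)\big)$. Then, for an absolute constant $C$:
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item\label{it:structure} there are $N\le e^{CL}$ waves $\omega^{(j)}$, and functions $q_j$ of degree at most $CL$, such that
\[
\Big\|f-\sum_{j=1}^N\omega^{(j)}q_j\Big\|\le\eps+\delta,\qquad\sum_{j=1}^N\|q_j\|\le e^{CL};
\]
\item\label{it:norm} there is a network $g\in\bb_m$ such that
\[
\|f-g\|\le\eps+\delta,\qquad\|g\|_\ww\le K(L)^C,\qquad\|g\|_{\bb_m}\le\kappa\,K(L)^C .
\]
\end{enumerate}
\end{thm}

We prove the theorem in Section~\ref{sec:proofs}, and first explain what it says. Let $R(\eps)$ be the least $\bb_m$-norm of a function within $\eps$ of $f$. Let $r(\eps)$ be the least $r\ge1$ such that $e_r(f,S)\le\eps$ for at least half of the splittings. Proposition~\ref{prop:easy} and Theorem~\ref{thm:main} give
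\begin{equation}\label{eq:two}
r(\eps+\delta)\le1+\Big(\frac{\kappa R(\eps)}{\delta}\Big)^2,\qquad
R(\eps+\delta)\le\kappa\,K\Big(\log\frac{6r(\eps)}{\delta}\Big)^C .
\end{equation}
Suppose that $1/\alpha$ and $1/\delta$ are polynomial in $d$. Then, up to the additional error $\delta$, the norm is at most $\exp((\log d)^{O(1)})$ if and only if the rank is. If $\alpha$ is fixed, the norm is at most $e^{o(d)}$ if and only if the rank is.

The bounds in item~\ref{it:structure} are polynomial in $r/(p\delta)$, and they depend neither on $d$ nor on the distribution. The quasi-polynomial factor appears only when the functions $q_j$ are expanded into neurons.

\begin{rmk}[Estimating the rank]
The quantity $e_r(f,S)$ can be estimated from a number of function values that does not depend on $d$. Sample $M$ values of $x_S$ and $M$ values of $x_{S^c}$, all independently. Form the $M\times M$ matrix of the corresponding values of $f/M$, and let $\widehat e_r$ be its Frobenius distance from rank $r$. If $\|f\|_4\le1$, then
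\[
\E\,|\widehat e_r^{\,2}-e_r(f,S)^2|\le4\sqrt{r/M}.
\]
The argument is standard, cf.\ \cite{RBD}. The squared singular values are the eigenvalues of the second moment operator of the columns. Sampling the columns changes this operator by at most $M^{-1/2}$ in expected Hilbert--Schmidt norm, and changes its trace by at most $M^{-1/2}$ in expected absolute value. The same holds when the rows are sampled next. The claim follows from the Hoffman--Wielandt inequality.
\end{rmk}

\subsection{Consequences}
The first consequence does not mention networks. It follows from item~\ref{it:norm} and Proposition~\ref{prop:easy}.

\begin{cor}[From a few splittings to all]
Under the assumptions of Theorem~\ref{thm:main}, there is $r'\le K(L)^C$ such that $e_{r'}(f,S)\le\eps+2\delta$ for every $S\subset[d]$.
\end{cor}

A network with few neurons can have huge outer weights that cancel each other, so its width gives no direct bound on its norm. Its rank is not affected by such cancellations. This yields a converse to the passage from norm to width.

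\begin{cor}[From width to norm]\label{cor:width}
Let $\|f\|_4\le1$, $\delta\in(0,1]$ and $g_0(x)=\sum_{j=1}^Wu_j(w_j\cdot x)$. Let $B\ge1$ be an integer, and assume that, for every $j$, one of the following holds:
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item $w_j\in\{-B,\dots,B\}^D$ and $u_j:\R\to\R$ is arbitrary;
\item $w_j\in\R^D$ is arbitrary and $u_j$ is a real polynomial of degree at most $B$.
\end{enumerate}
Then there is $g\in\bb_m$ with $\|f-g\|\le\|f-g_0\|+\delta$ and $\|g\|_{\bb_m}\le\kappa K(L)^C$, where $L=\log(9dBW/\delta)$.
\end{cor}

\begin{proof}
For any $S$, write $w_j\cdot x=a(x_S)+b(x_{S^c})$. In case (a), the function $a$ takes at most $2dB+1$ values, and this number bounds the rank of $u_j(a+b)$. In case (b), the rank is at most $B+1$. Apply Theorem~\ref{thm:main} with $r=3dBW$, $p=1$ and $\eps=\|f-g_0\|$.
\end{proof}

Theorem~\ref{thm:main} also turns communication protocols into shallow networks, however complex the computations of the two parties are.

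\begin{cor}[From protocols to networks]
Let $f:\xx\to\{-1,1\}$ and $p,\delta\in(0,1]$. Assume that, for at least a fraction $p$ of the splittings, two parties holding $x_S$ and $x_{S^c}$ have a deterministic protocol that exchanges at most $b$ bits and outputs $f(x)$ with $\nu$-probability at least $1-\eps$. Then there is $g\in\bb_m$ with
\[
\nu\{fg\le0\}\le(2\sqrt\eps+\delta)^2,\qquad\|g\|_{\bb_m}\le\kappa K(L)^C,\qquad L=\log\frac{3\cdot2^b}{p\delta}.
\]
\end{cor}

\begin{proof}
The output of the protocol has rank at most $2^b$ across $S$, and it is within $2\sqrt\eps$ of $f$. Moreover, $\nu\{fg\le0\}\le\|f-g\|^2$.
\end{proof}

Since the error $\eps$ is preserved, Theorem~\ref{thm:main} remains informative when the low rank part of $f$ is very small. A \emph{rectangle} across $S$ is a set $\{x: x_S\in A,\ x_{S^c}\in A'\}$. The \emph{discrepancy} of $f$ across $S$ is the maximum of $|\E[f1_Q]|$ over the rectangles $Q$. It is at most $s_1(f,S)$.

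\begin{cor}[From rectangles to halfspaces]\label{cor:corr}
Let $f:\xx\to\R$ satisfy $\|f\|_4\le1$, let $\eta\in(0,1]$ and $L=\log(3/\eta)$. Assume that $s_1(f,S)\ge\eta$ for at least a fraction $\eta$ of the splittings. Then:
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item there are a wave $\omega$ and a function $q$ of degree at most $CL$, with $\|q\|=1$, such that $|\ip{f}{\omega q}|\ge(\eta/3)^C$;
\item there is a halfspace $H=\{x:\xi\cdot x\ge t\}$ such that $|\E[f1_H]|\ge K(L)^{-C}/(8d)$.
\end{enumerate}
\end{cor}

\begin{proof}
We have $\eta\le\|f\|\le1$. For the splittings in the statement,
\[
e_1(f,S)\le(\|f\|^2-\eta^2)^{1/2}\le\|f\|-\eta^2/2 .
\]
Apply Theorem~\ref{thm:main} with $r=1$, $p=\eta$ and $\delta=\eta^2/4$. Each of its two items gives a function $g$ with $\|f-g\|\le\|f\|-\eta^2/4$, and hence
\[
|\ip fg|\ge\|f\|^2-\|f\|\,\|f-g\|\ge\eta^3/4 .
\]
With item~\ref{it:structure} of the theorem, this proves (i). With item~\ref{it:norm}, it gives $\xi\in[-\pi,\pi]^D$ and $b\in\R$ such that $|\E[f\cos(\xi\cdot x+b)]|\ge K(L)^{-C}$. Since $|\xi\cdot x|\le\pi d$,
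\[
\cos(\xi\cdot x+b)=\cos(b-\pi d)\,1_{\{\xi\cdot x\ge-\pi d\}}-\int_{-\pi d}^{\pi d}\sin(t+b)\,1_{\{\xi\cdot x\ge t\}}\D t ,
\]
and (ii) follows from $1+2\pi d\le8d$.
\end{proof}

In particular, for every $\alpha,a>0$ there is $a'>0$ with the following property, for large $d$. If $|f|\le1$ and $|\E[f1_H]|\le e^{-ad}$ for all halfspaces $H$, then the discrepancy of $f$ is at most $e^{-a'd}$ for all but a fraction $e^{-a'd}$ of the splittings.

\subsection{Sharpness}\label{sec:sharp}
The power of $K(L)$ in Theorem~\ref{thm:main} cannot be avoided. Both examples below are on the Boolean cube with the uniform measure. We use Bonami's inequality $\|f\|_4\le3^{n/2}\|f\|$ for functions of degree at most $n$ \cite[Chapter 9]{OD}.

\begin{ex}[Exact low rank across all splittings]
Let $d=\ell k^2$ and $n=\ell k$. Arrange the bits in $\ell$ matrices of size $k\times k$, and set
\[
f(x)=\prod_{j=1}^\ell\frac{\det x^{(j)}}{\sqrt{k!}} .
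\]
Then $\|f\|=1$ and $\|f\|_4\le3^{n/2}$. The determinant of a sum $A+A'$ is a signed sum of at most $4^k$ products of a minor of $A$ and a minor of $A'$. Hence, $f$ has rank at most $4^n$ across every splitting.

Consider one matrix $x$ and a wave $\omega$ in its entries, and let $\omega_a$ be the factor of $\omega$ that depends on row $a$. By multilinearity and independence of the rows, $\E[\omega\det x]$ is the determinant of the matrix $(\E[\omega_ax_{ab}])_{a,b}$. The rows of this matrix have norm at most one by Bessel's inequality, so $|\E[\omega\det x]|\le1$ by Hadamard's inequality. Thus $|\ip f\omega|\le(k!)^{-\ell/2}\le(e/k)^{n/2}$ for every wave on the cube, and
\[
\|f-g\|\le\tfrac12\quad\Longrightarrow\quad\|g\|_\ww\ge\frac12\Big(\frac{d}{en}\Big)^{n/2}.
\]
Theorem~\ref{thm:main} applies to $3^{-n/2}f$ with $\eps=0$, $p=1$, $r=4^n$ and $\delta=3^{-n/2}/2$, so that $L$ is of order $n$. If $k$ exceeds an absolute constant, every approximant has $\ww$-norm at least $K(L)^c$. For $\ell=1$ this is $r^{c\log\log r}$. Hence, no bound polynomial in $d$ and $r/\delta$ is possible, for either of the two norms.
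\end{ex}

\begin{ex}[All scales]
The previous example has $L\ge c\sqrt d$. To cover smaller values, let $d=2nk$ and
\[
f(x,y)=\prod_{j=1}^n\frac{1}{\sqrt k}\sum_{a=1}^kx_{ja}y_{ja}.
\]
Then $\|f\|=1$ and $\|f\|_4\le3^n$. By the Bessel and Cauchy--Schwarz inequalities, $|\ip f\omega|\le k^{-n/2}$ for every wave. Since $f$ is homogeneous of degree $2n$,
\[
\E_S\,s_1(f,S)^2\ge\E_S\,\|\E[f\mid x_S]\|^2=4^{-n}.
\]
So, with $\eta=4^{-n}/2$, we have $e_1(f,S)\le1-\eta/2$ for at least a fraction $\eta$ of the splittings. On the other hand, $\|f-g\|\le1-\eta/4$ forces $\|g\|_\ww\ge\eta k^{n/2}/4$. After dividing $f$ by $3^n$, we again have $L$ of order $n$, and a lower bound $K(L)^c$ when $k$ exceeds an absolute constant.
\end{ex}

We do not know whether a polynomial bound holds in the special case in which $\eps=0$, $p=1$ and $r/\delta$ is polynomial in $d$.

\subsection{Discussion: norms, ranks and lower bounds}\label{sec:disc1}
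The Radon formulae of \cite{SESS,OWSS,PN,BDRV} are exact, and concern functions on the whole space. The characterization \eqref{eq:two} is approximate, but it depends only on the values of the function on the input space and it is stable under small errors. For approximation on the sphere, \cite{VJOB} gives a sufficient condition and an obstruction in terms of spherical harmonics, with a gap between them.

Lower bounds for depth two threshold circuits through discrepancy and communication go back to \cite{HMPST,GHR,Nisan}. Ranks across splittings are used for tensor network models in \cite{CSS}, and random splittings are used for multilinear formulas in \cite{Raz}. All these arguments go in the direction of Proposition~\ref{prop:easy}. To our knowledge, no converse was known. Theorem~\ref{thm:main} and Corollary~\ref{cor:corr} show that, on the Boolean cube, every exponential lower bound on the norm of an approximating network, and every exponentially small bound on the correlation with halfspaces, is witnessed by almost all splittings.

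Vardi and Shamir \cite{VS} remove large weights from ReLU networks at the cost of increasing the depth from $k$ to $3k+3$. Corollary~\ref{cor:width} keeps one hidden layer and allows arbitrary activations and outer weights. It has a quasi-polynomial cost, and it does not cover ReLU networks in which both layers are unrestricted. Our results also make no claim on uniform approximation or on dependent features.

\section{The product test: review and extension}\label{sec:test}

In this section $\hh=\hh_1\otimes\dots\otimes\hh_d$ is any tensor product of finite-dimensional complex Hilbert spaces. Let $F_S$ be the operator on $\hh\otimes\hh$ that exchanges the two copies of $\hh_i$ for every $i\in S$. Then
\[
\Pi=\E_SF_S=\prod_{i=1}^d\frac{I+F_{\{i\}}}{2}
\]
is an orthogonal projection, and $\Pi F_S=\Pi$ for all $S$. The singular value decomposition gives $\ip{\psi\otimes\psi}{F_S(\psi\otimes\psi)}=\sum_js_j(\psi,S)^4$, so that
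\begin{equation}\label{eq:P}
\PT(\psi):=\|\Pi(\psi\otimes\psi)\|^2=\E_S\sum_js_j(\psi,S)^4 .
\end{equation}
For a unit vector $\psi$, this is the acceptance probability of the \emph{product test} \cite{MKB,HM}.

By a \emph{product vector} we mean $\varphi=\varphi_1\otimes\dots\otimes\varphi_d$ with $\|\varphi_i\|=1$. If $\PT(\psi)$ is close to one, then $\psi$ is close to a product vector \cite{HM}. No such conclusion is possible for $\PT(\psi)\le1/2$. Indeed, for $d=2$ every unit vector has $\PT(\psi)\ge1/2$, while its overlap with all product vectors can be arbitrarily small. We must therefore allow $\psi$ to differ from $\varphi$ in a few factors. The number of such factors is measured by the operator
\[
\nn_\varphi=\sum_{i=1}^d(I-\varphi_i\varphi_i^*),
\]
where the $i$-th term acts on $\hh_i$. Its eigenvalues lie in $\{0,\dots,d\}$. We set
\[
\Gamma_\varphi=(5/6)^{\nn_\varphi}=\bigotimes_{i=1}^d\Gamma_{\varphi_i},\qquad\Gamma_e=ee^*+\tfrac56(I-ee^*).
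\]

\begin{thm}\label{thm:test}
For every unit vector $\psi\in\hh$,
\[
\PT(\psi)^3\le\max_\varphi\,\ip{\psi}{\Gamma_\varphi\psi}\le\PT(\psi)^{1/8},
\]
where the maximum is over all product vectors.
\end{thm}

The proof uses three copies of $\psi$. Two of them serve to select $\varphi$, one factor at a time, and the third one is compared with $\varphi$. On three copies of a space, $\Pi_{12}$ and $\Pi_{23}$ denote the projection $\Pi$ acting on the indicated copies. We start with two estimates for a single factor.

\begin{lem}\label{lem:local}
Let $d=1$, let $e\in\hh$ be a unit vector, and set $G=\Gamma_e^{-1}$.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item On $\hh\otimes\hh\otimes\hh$ we have $\Pi_{23}\Pi_{12}\Pi_{23}\le\Gamma_e\otimes\big((G\otimes G)\Pi\big)$.
\item If $\varrho\ge0$ has trace one and $e$ is an eigenvector for its largest eigenvalue, then $\tr\big[(G\otimes G)\Pi(\varrho\otimes\varrho)\big]\le1$.
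\end{enumerate}
\end{lem}

\begin{proof}
(i) Let $\Sigma$ be the average of the six permutations of the three copies, which is an orthogonal projection. If $F$ exchanges the first two copies, then $\Pi_{23}F\Pi_{23}$ is the average of the four permutations that move the first copy, namely $(6\Sigma-2\Pi_{23})/4$. Hence
\begin{equation}\label{eq:three}
\Pi_{23}\Pi_{12}\Pi_{23}=\tfrac14\Pi_{23}+\tfrac34\Sigma .
\end{equation}
Let $N_a$ be the projection $I-ee^*$ on the $a$-th copy, and
\[
\Lambda=\Gamma_e\otimes G\otimes G=(6/5)^{N_2+N_3-N_1}\ge\tfrac56I .
\]
We claim that $\frac34\Sigma\le\Lambda-\frac14I$. With $Y=(\Lambda-\frac14I)^{-1}$, this means that $\|Y^{1/2}\Sigma\|^2\le\frac43$, that is, $\Sigma Y\Sigma\le\frac43I$. The operator $\Sigma Y\Sigma$ does not change if we replace $Y$ with the average $\overline Y$ of its conjugates by the six permutations. Now $\overline Y$ is a function of $k=N_1+N_2+N_3$. If $k\ne1$, then $N_2+N_3-N_1\ge0$, and so $\overline Y\le\frac43$. If $k=1$, then
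\[
\overline Y=\frac13\cdot\frac{1}{5/6-1/4}+\frac23\cdot\frac1{6/5-1/4}=\frac47+\frac{40}{57}<\frac43 .
\]
This proves the claim. Multiply $\frac14I+\frac34\Sigma\le\Lambda$ on both sides by $\Pi_{23}$, which commutes with $\Lambda$ and satisfies $\Pi_{23}\Sigma=\Sigma$. By \eqref{eq:three}, we obtain (i).

(ii) Let $1-t$ be the largest eigenvalue of $\varrho$. The other eigenvalues add up to $t$, so their squares add up to at most $t(1-t)$. Twice the trace in the statement is
\[
(\tr G\varrho)^2+\tr\big[(G\varrho)^2\big]\le\Big(1+\frac t5\Big)^2+(1-t)^2+\frac{36}{25}\,t(1-t)=2-\frac{4t}{25}-\frac{2t^2}{5}\le2 .\qedhere
\]
\end{proof}

Neither estimate loses a constant, so they can be iterated over any number of factors.

\begin{lem}\label{lem:tensor}
Let $\kk$ be a finite-dimensional Hilbert space, $\psi\in\kk\otimes\hh$ and $\chi\in\hh$. Then
\[
\|\Pi_{12}\Pi_{23}(\psi\otimes\chi\otimes\chi)\|^2\le\|\chi\|^4\max_\varphi\,\ip{\psi}{\Gamma_\varphi\psi},
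\]
where all the operators act as the identity on $\kk$.
\end{lem}

\begin{proof}
We argue by induction on $d$, for all $\kk$ at once. For $d=0$ we have $\hh=\C$, and equality holds. Let $d\ge1$, assume that $\|\chi\|=1$, and write $\hh=\hh_1\otimes\hh'$. Accordingly, $\Pi_{23}\Pi_{12}\Pi_{23}=Q_1\otimes Q'$, where $Q_1\ge0$ and $Q'\ge0$ are the same operators for $\hh_1$ and for $\hh'$.

For $z\in\hh_1$, define $\chi_z\in\hh'$ by $\ip{u}{\chi_z}=\ip{z\otimes u}{\chi}$ for all $u\in\hh'$. Then $\|\chi_z\|^2=\ip{z}{\varrho z}$, where $\varrho$ is the partial trace of $\chi\chi^*$ over $\hh'$. Let $e$ be a unit eigenvector for the largest eigenvalue of $\varrho$, and $G=\Gamma_e^{-1}$.

Let $\Pi^{(1)}$ be the projection onto the symmetric tensors in $\hh_1\otimes\hh_1$. By Schur's lemma, it is a positive multiple of the average of $yy^*\otimes yy^*$ over the unit sphere of $\hh_1$. Substituting $z=G^{1/2}y$, we get a finite positive measure $\lambda$ on $\hh_1$ such that
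\[
(G\otimes G)\Pi^{(1)}=\int zz^*\otimes zz^*\D\lambda(z).
\]
Lemma~\ref{lem:local} now reads
\begin{equation}\label{eq:step}
Q_1\le\int\Gamma_e\otimes zz^*\otimes zz^*\D\lambda(z),\qquad\int\|\chi_z\|^4\D\lambda(z)\le1 .
\end{equation}
Let $\psi'=\Gamma_e^{1/2}\psi$, regarded as an element of $\kk'\otimes\hh'$ with $\kk'=\kk\otimes\hh_1$. Since $Q'\ge0$, we may tensor the first inequality in \eqref{eq:step} with $Q'$. Together with the induction hypothesis, this gives
\begin{align*}
\|\Pi_{12}\Pi_{23}(\psi\otimes\chi\otimes\chi)\|^2
&\le\int\ip{\psi'\otimes\chi_z\otimes\chi_z}{Q'(\psi'\otimes\chi_z\otimes\chi_z)}\D\lambda(z)\\
&\le\max_{\varphi'}\,\ip{\psi'}{\Gamma_{\varphi'}\psi'}\int\|\chi_z\|^4\D\lambda(z),
\end{align*}
where $\varphi'$ runs over the product vectors of $\hh'$. The last integral is at most one, and $\ip{\psi'}{\Gamma_{\varphi'}\psi'}=\ip{\psi}{\Gamma_{e\otimes\varphi'}\psi}$.
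\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
Write $\PT=\PT(\psi)$, which is positive by \eqref{eq:P}. Let $\Phi=\Pi(\psi\otimes\psi)$, and define $v\in\hh$ by $\ip uv=\ip{u\otimes\psi}{\Phi}$ for all $u\in\hh$. Then $\|v\|\ge\ip\psi v=\PT$. Moreover, since $\Pi F_{[d]}=\Pi$,
\[
\|v\|^2=\ip{\Pi(v\otimes\psi)}{\Phi}\le\|\Pi(\psi\otimes v)\|\,\PT^{1/2}.
\]
Taking the partial scalar product of $\Pi_{12}(\psi\otimes\Phi)$ with $\psi$ in the third copy gives $\Pi(\psi\otimes v)$. This operation does not increase the norm, so
\[
\|\Pi_{12}\Pi_{23}(\psi\otimes\psi\otimes\psi)\|^2\ge\|\Pi(\psi\otimes v)\|^2\ge\|v\|^4/\PT\ge\PT^3 .
\]
The first inequality of the theorem follows from Lemma~\ref{lem:tensor}, with $\kk=\C$ and $\chi=\psi$.

For the second one, note that $\Gamma_\varphi^4\le2^{-\nn_\varphi}=\E_S\prod_{i\in S}\varphi_i\varphi_i^*$. By Jensen's inequality,
\[
\ip{\psi}{\Gamma_\varphi\psi}^4\le\ip{\psi}{\Gamma_\varphi^4\psi}\le\E_S\,s_1(\psi,S)^2\le\PT^{1/2}.\qedhere
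\]
\end{proof}

By duality, Theorem~\ref{thm:test} becomes an approximation result. Let $V(\varphi,n)$ be the sum of the eigenspaces of $\nn_\varphi$ with eigenvalue at most $n$. Let $\cA_n$ be the union, over all product vectors $\varphi$, of the unit balls of $V(\varphi,n)$. This is a compact set, invariant under multiplication by scalars of modulus one.

\begin{cor}\label{cor:atoms}
Let $\|\psi\|\le1$ and $p,\delta\in(0,1]$. Assume that $e_r(\psi,S)\le\eps$ for at least a fraction $p$ of the splittings, and set
\[
\eta=p\delta^4/r^2,\qquad M=2\eta^{-3/2},\qquad n=\lceil6\log(2/\eta^3)\rceil .
\]
Then $\psi$ is within $\eps+\delta$ of $M\conv(\cA_n)$.
\end{cor}

\begin{proof}
Otherwise, by separation, there is a unit vector $h$ such that
\[
|\ip h\psi|>\eps+\delta+M\max_{g\in\cA_n}|\ip hg| .
\]
In particular, the projection of $h$ onto each space $V(\varphi,n)$ has norm at most $1/M$. Since $\log(6/5)>1/6$, Theorem~\ref{thm:test} gives
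\[
\PT(h)^3\le M^{-2}+(5/6)^n<\eta^3 .
\]
On the other hand, if $e_r(\psi,S)\le\eps$, then
\[
\eps+\delta<|\ip h\psi|\le\eps+s_1(h,S)\sum_{j\le r}s_j(\psi,S)\le\eps+\sqrt r\,s_1(h,S).
\]
By \eqref{eq:P}, it follows that $\PT(h)\ge p\delta^4/r^2=\eta$, a contradiction.
\end{proof}

\subsection{Discussion: product tests and inverse theorems}\label{sec:disc2}
Harrow and Montanaro \cite{HM} analyze the product test when the acceptance probability is close to one. Soleimanifar and Wright \cite{SW} give a simpler and sharper analysis, by induction on the factors using the leading singular vector. The induction in Lemma~\ref{lem:tensor} follows this idea. The new ingredients are the third copy and the weights $\Gamma_e^{\pm1}$, which allow the induction to work for arbitrarily small $\PT(\psi)$. Spaces of almost product vectors such as $V(\varphi,n)$ appear in Renner's de Finetti theorem \cite{Renner}, which assumes permutation symmetry and depends on the dimension of the factors.

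For functions on a product space, $\PT(f)^{1/4}$ is the \emph{swap norm} of Bhangale, Khot, Liu and Minzer \cite{BKLM}. Extending \cite{BKM}, they show that a bounded function with swap norm at least $\eta$ correlates with a product function times a function of low degree. The form of this conclusion is due to them. Their argument passes through random restrictions, and the resulting degree and inverse correlation are exponential in a power of $1/\eta$. Since $\PT(f)\le\E_S\,s_1(f,S)^2$ for $\|f\|\le1$, Corollary~\ref{cor:corr} gives logarithmic degree and polynomial correlation, uniformly in the alphabets and in the measure. This improvement is essential here, since already for networks of polynomial size $\eta$ is a negative power of $d$.

\section{Proofs of Section~\ref{sec:char}}\label{sec:proofs}

We return to $\hh_i=L^2(\nu_i)$. The product vectors provided by Corollary~\ref{cor:atoms} need not have constant modulus, so they need not be waves. We show that those of nearly constant modulus give waves times functions of approximately low degree. The others live on sets of small measure, and we remove them with a cutoff that increases the degree only slightly.

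Let $E_i$ be the averaging operator in the $i$-th feature. For $\rho>0$ set
\[
T_\rho=\bigotimes_{i=1}^d\big(E_i+\rho(I-E_i)\big)=\rho^{\nn_1},
\]
where the subscript $1$ stands for the constant product vector. If $\rho\le1$, then $T_\rho$ preserves positivity, constants and expectations. Every function has the orthogonal Efron--Stein decomposition \cite[Chapter 8]{OD}
\[
q=\sum_{J\subset[d]}q_J,\qquad q_J=\prod_{i\in J}(I-E_i)\prod_{i\notin J}E_i\,q .
\]
The component $q_J$ depends only on $x_J$, and $T_\rho q_J=\rho^{|J|}q_J$. The functions of degree at most $k$ are those with $q_J=0$ for $|J|>k$.

\begin{lem}\label{lem:product}
Let $\varphi$ be a product vector, and let $0\le B_i\le16I$ be operators on $\hh_i$. Set $a_i=\ip{\varphi_i}{B_i\varphi_i}$ and $b_i=\|B_i\varphi_i-a_i\varphi_i\|$, and assume that $a_i\ge3/4$. Then, for all $u\in V(\varphi,n)$,
\[
\ip{u}{(B_1\otimes\dots\otimes B_d)u}\le64^n\,\|u\|^2\prod_{i=1}^d\Big(a_i+\frac{b_i^2}{32}\Big).
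\]
\end{lem}

\begin{proof}
Let $U_i=\varphi_i\varphi_i^*+\frac18(I-\varphi_i\varphi_i^*)$. For $y=s\varphi_i+y'$ with $y'\perp\varphi_i$,
\[
\ip{y}{U_iB_iU_iy}\le a_i|s|^2+\frac{b_i}{4}|s|\,\|y'\|+\frac14\|y'\|^2\le\Big(a_i+\frac{b_i^2}{32}\Big)|s|^2+\frac34\|y'\|^2 .
\]
Hence $\|U_iB_iU_i\|\le a_i+b_i^2/32$. It remains to write $u=(U_1\otimes\dots\otimes U_d)u'$, where $u'=8^{\nn_\varphi}u$ has norm at most $8^n\|u\|$.
\end{proof}

For a product vector $\varphi$ with nonnegative factors, we measure its distance from the constant function by the sum of Le Cam's triangular discriminations,
\[
\Delta(\varphi)=\sum_{i=1}^d\Delta_i,\qquad\Delta_i=\E\,\frac{(\varphi_i^2-1)^2}{\varphi_i^2+1}\in[0,2].
\]

\begin{lem}\label{lem:dichotomy}
Let $\varphi$ be a product vector with nonnegative factors, let $\Delta=\Delta(\varphi)$, and let $u\in V(\varphi,n)$ with $\|u\|\le1$. Then:
\begin{enumerate}[label=\textnormal{(\roman*)}]
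\item $\|T_4u\|\le8^ne^{12\Delta}$;
\item there is a set $Z\subset\xx$ such that
\[
\nu(Z)\le e^{-\Delta/200},\qquad\E\big[|u|^2\,T_{1/4}1_{\xx\setminus Z}\big]\le64^ne^{-\Delta/200}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
(i) Since $\varphi_i\ge0$, we have $(\varphi_i+1)^2\ge\varphi_i^2+1$, and so
\[
\|(I-E_i)\varphi_i\|^2\le\E(\varphi_i-1)^2\le\Delta_i .
\]
Apply Lemma~\ref{lem:product} with $B_i=I+15(I-E_i)$. Here $1\le a_i\le1+15\Delta_i$ and $b_i^2\le225\Delta_i$. Therefore $\|T_4u\|^2=\ip{u}{T_{16}u}\le64^ne^{23\Delta}$.

(ii) Let $t_i=(\varphi_i^2-1)/(\varphi_i^2+1)$ and $\tau_i=t_i-\E t_i$. Since
\[
\Delta_i=\E[t_i^2(\varphi_i^2+1)]=\E[t_i(\varphi_i^2-1)],
\]
we have
\[
|\tau_i|\le2,\qquad\E\tau_i^2\le\Delta_i,\qquad\E[\varphi_i^2\tau_i]=\Delta_i,\qquad\E[\varphi_i^2t_i^2]\le\Delta_i .
\]
Define
\[
\theta=\prod_{i=1}^d\Big(1-\frac{\tau_i}{16}\Big)>0,\qquad Z=\{\theta<e^{-\Delta/100}\}.
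\]
For $|y|\le1/8$ we have $(1-y)^{-1}\le1+y+\frac87y^2$. By independence, $\E\,\theta^{-1}\le e^{\Delta/224}$. Markov's inequality gives $\nu(Z)\le e^{\Delta/224-\Delta/100}\le e^{-\Delta/200}$.

Next, $1_{\xx\setminus Z}\le e^{\Delta/100}\theta$, and hence
\[
T_{1/4}1_{\xx\setminus Z}\le e^{\Delta/100}\prod_{i=1}^d\Big(1-\frac{\tau_i}{64}\Big).
\]
Apply Lemma~\ref{lem:product} with $B_i$ the multiplication by $1-\tau_i/64$. Then $a_i=1-\Delta_i/64\ge3/4$. Moreover, $64b_i$ is the norm of the component of $t_i\varphi_i$ orthogonal to $\varphi_i$, so that $b_i^2\le\Delta_i/64^2$. Thus $a_i+b_i^2/32\le1-3\Delta_i/200$, and the expectation in (ii) is at most $64^ne^{\Delta/100-3\Delta/200}$.
\end{proof}

The last lemma controls the effect of the cutoff on the degree, uniformly in $\nu$.

\begin{lem}\label{lem:cutoff}
Let $|\gamma|\le1$ and $w=T_{1/4}\gamma$. Then $\|T_2(wu)\|\le\|T_4u\|$ for all $u\in L^2(\nu)$.
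\end{lem}

\begin{proof}
Consider the bilinear map $\Theta(v,y)=T_{1/4}(T_2v\cdot T_{1/4}y)$. With $y=T_4u$, the symmetry of the operators $T_\rho$ gives $\E[v\,T_2(wu)]=\E[\gamma\,\Theta(v,y)]$ for every $v$. It is therefore enough to prove that
\begin{equation}\label{eq:bilinear}
\|\Theta(v,y)\|_1\le\|v\|\,\|y\| .
\end{equation}
First let $d=1$. Write $v=v_0+v_1$ and $y=y_0+y_1$, with $v_0,y_0$ constant and $v_1,y_1$ of mean zero. A direct computation gives
\[
\Theta(v,y)=\Big(v_0+\frac{v_1}{2}\Big)\Big(y_0+\frac{y_1}{16}\Big)+\frac{3}{32}\,v_1y_1+\frac38\,\E[v_1y_1].
\]
Let $(\Omega,\lambda)$ be the measure space obtained by adding two points of mass one to $(\xx,\nu)$. Then
\begin{equation}\label{eq:factor}
\Theta(v,y)(x)=\int_\Omega(Av)(x,z)\,(A'y)(x,z)\D\lambda(z).
\end{equation}
Here $(Av)(x,z)$ equals $v_0+v_1(x)/2$ and $\sqrt{3/32}\,v_1(x)$ at the two additional points, and $\sqrt{3/8}\,v_1(z)$ for $z\in\xx$. The map $A'$ is defined in the same way, with $1/16$ in place of $1/2$. Since $\frac14+\frac3{32}+\frac38<1$, both $A$ and $A'$ are contractions from $L^2(\nu)$ to $L^2(\nu\otimes\lambda)$.

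For general $d$, take the tensor products of these maps, which are again contractions. Identity \eqref{eq:factor} holds when $v$ and $y$ are products of functions of one feature, and by bilinearity it holds for all $v$ and $y$. The Cauchy--Schwarz inequality gives \eqref{eq:bilinear}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It is enough to obtain the error $\eps+5\delta$, since replacing $\delta$ with $\delta/5$ multiplies $L$ by a factor between $1$ and $3$.

\emph{Step 1: finitely many atoms.}
We have $\|f\|\le1$. Corollary~\ref{cor:atoms} and Maurey's argument give $n\le CL$, $1\le M\le e^{CL}$, $N=\lceil M^2/\delta^2\rceil$ and $g_1,\dots,g_N\in\cA_n$ such that
\begin{equation}\label{eq:maurey}
\Big\|f-\frac MN\sum_{j=1}^Ng_j\Big\|\le\eps+2\delta .
\end{equation}
Every product vector is a wave times a product vector with nonnegative factors. Multiplication by a wave $\omega$ is a tensor product of unitary operators, so $V(\omega\varphi,n)=\omega V(\varphi,n)$. We can therefore write
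\[
g_j=\omega^{(j)}u_j,\qquad u_j\in V(\varphi^{(j)},n),\qquad\|u_j\|\le1,
\]
where $\omega^{(j)}$ is a wave and $\varphi^{(j)}$ has nonnegative factors.

\emph{Step 2: removing the concentrated atoms.}
Choose $\Delta_*\le CL$ such that
\[
Ne^{-\Delta_*/200}\le\delta^4,\qquad64^ne^{-\Delta_*/200}\le(\delta/M)^2 .
\]
Call an index $j$ \emph{flat} if $\Delta(\varphi^{(j)})\le\Delta_*$. For every other $j$, let $Z_j$ be the set given by Lemma~\ref{lem:dichotomy}(ii). Let $\gamma$ be the indicator of the complement of the union of these sets, and $w=T_{1/4}\gamma$. Then $0\le w\le1$ and $\E(1-w)\le\delta^4$, so that
\[
\|(1-w)f\|\le\|1-w\|_4\,\|f\|_4\le\delta .
\]
If $j$ is not flat, then $w^2\le w\le T_{1/4}1_{\xx\setminus Z_j}$, and hence $\|wu_j\|\le\delta/M$. Multiplying the difference in \eqref{eq:maurey} by $w$, we obtain
\begin{equation}\label{eq:flat}
\Big\|f-\frac MN\sum_{j\text{ flat}}\omega^{(j)}\,wu_j\Big\|\le\eps+4\delta .
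\end{equation}

\emph{Step 3: truncating the degree.}
If $j$ is flat, Lemma~\ref{lem:cutoff} and Lemma~\ref{lem:dichotomy}(i) give $\|T_2(wu_j)\|\le8^ne^{12\Delta_*}$. Choose an integer $k\le CL$ such that $2^{-k}8^ne^{12\Delta_*}\le\delta/M$. Let $u_j'$ be the orthogonal projection of $wu_j$ onto the functions of degree at most $k$. Then $\|u_j'\|\le1$ and
\[
\|wu_j-u_j'\|\le2^{-k}\|T_2(wu_j)\|\le\delta/M .
\]
Set $q_j=(M/N)u_j'$ if $j$ is flat, and $q_j=0$ otherwise. By \eqref{eq:flat}, we have $\|f-\sum_j\omega^{(j)}q_j\|\le\eps+5\delta$. Since $\sum_j\|q_j\|\le M$, item~\ref{it:structure} is proved.

\emph{Step 4: expanding into waves.}
Let $q$ have degree at most $k$. Identify each $\xx_i$ with a cyclic group, so that the characters of $\xx_J=\prod_{i\in J}\xx_i$ are waves. Expanding $q_J$ in these characters, and using the Cauchy--Schwarz inequality and Parseval's identity, we get
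\[
\|q_J\|_\ww\le\Big(\sum_{y\in\xx_J}|q_J(y)|^2\Big)^{1/2}\le\alpha^{-|J|/2}\|q_J\| .
\]
Summing over $|J|\le k$,
\[
\|q\|_\ww^2\le\|q\|^2\sum_{l=0}^k\frac{(d/\alpha)^l}{l!}\le\|q\|^2\,e^L\Big(1+\frac{d}{\alpha L}\Big)^k\le\|q\|^2K(L)^C .
\]
Let $g$ be the real part of $\sum_j\omega^{(j)}q_j$. Since $f$ is real, $\|f-g\|\le\eps+5\delta$. Since waves are stable under products and conjugation, $\|g\|_\ww\le\sum_j\|q_j\|_\ww\le K(L)^C$. Item~\ref{it:norm} now follows from Lemma~\ref{lem:waves}.
\end{proof}

\end{document}
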